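# Sharp Error Constants for Shortest Flight Paths in Locally Dense Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shortest path in a graph with vertex density $h$ and connectivity length $l$ approximates a time-optimal planar flight route. We determine how far the known bounds for its excess flight time can be lowered.

Let the wind be smooth and slower than the aircraft, and let the optimal route be unique and not straight, with curvature $\kappa$. If $h/l\to0$ and $|\kappa|l^2\le 2h$ along the route, the largest error over all $(h,l)$-dense graphs is asymptotic to an explicitly weighted integral of $h^2/(2l^2)+\kappa^2l^2/24$. The threshold $2$ cannot be raised. Beyond it, we determine the worst case up to a factor of $1.3$. On every such instance covered by the local bound of Borndörfer, Danecker and Weiser, the leading term of that bound exceeds the true worst case by a factor between 90 and 138.

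The formula also holds for time-dependent winds, but its weight can then be exponentially large. We exhibit a weak wind in which every graph needs exponentially many vertices, in terms of the flight distance, to keep the relative error small.

## 1 Introduction

Flight planning in a wind field is a global optimization problem, and graphs are the usual tool for its global part. A shortest path in a sufficiently fine network indicates on which side of each weather system to pass, and a local method then refines it [1, 2]. How fine the network must be is decided by a discretization error bound. Since the work grows quickly under refinement, the constant in this bound matters as well as its order.

Borndörfer, Danecker and Weiser [3] proved such bounds for $(h,l)$-dense graphs, in which every point has a vertex within distance $h$ and vertices at distance up to $l+2h$ are adjacent. They round equidistant points of the optimal route to nearby vertices and obtain an error $\mathcal O(l^2)$ for $h$ proportional to $l^2$, with explicit constants, in steady winds. Their local bound is about three orders of magnitude above the errors they measure on rectangular grids. This leaves open how much of the gap is due to the analysis and how much to the class of graphs. Their zigzag example does not decide this, since it concerns the rounded path and not the shortest one. They also expect their results to extend to time-dependent winds.

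Related estimates exist for Euclidean path length. Relative errors of order $h/l$ appear in manifold learning [4] and motion planning [5], and the order $h^2/l^2$ is known for flat convex domains [6, 7]. Lower bounds are available for estimating distances on an unknown surface [8]. Worst-case ratios for particular grids have been studied in the weighted region problem [9, 10]. For free flight, a linear error bound for an eikonal discretization is given in [11]. We are not aware of an earlier result that identifies the worst-case constant for locally dense graphs.

After fixing the model (Section 2), we bound the largest excess flight time $\mathcal E(h,l)$ over all $(h,l)$-dense graphs from both sides (Section 3). For a smooth wind below the airspeed and a unique optimal route of length $L$ and curvature $\kappa\not\equiv0$, we obtain

$$
\mathcal E(h,l)=(1+o(1))\int_0^L A(s)\Big(\frac{h^2}{2l^2}+\frac{\kappa(s)^2l^2}{24}\Big)\,ds
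$$

as $h/l\to0$ with $\max|\kappa|\,l^2\le 2h$. The weight $A$ is explicit, and in a steady wind it depends only on the airspeed and the crosswind. The range of validity contains the parameter choice of [3], and we show that it cannot be enlarged. Outside of it, our bounds differ by a factor below $1.3$, and the exact constant remains open. The formula yields the best constants for local and a priori bounds within its range. For time-dependent winds it confirms the order expected in [3], but an example shows that the constant can grow exponentially with the flight distance, whatever graph is used (Section 4).

The upper bound uses a rounding procedure with damped feedback, similar to predictive quantization [12]. The lower bound uses the classical Weierstrass excess function of a field of extremals [13], along which we arrange the vertices like the joints of a brick wall. The coefficient $1/24$ is the familiar one from the difference between arc and chord [14].

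## 2 Flight planning: trajectories and graphs

An aircraft with airspeed $\bar v$ leaves $x_O\in\mathbb R^2$ at time $0$ for a destination $x_D\ne x_O$. Throughout, the wind $w(t,x)$ is of class $C^2$ with bounded first and second derivatives. It satisfies $\|w\|\le\bar c_0<\bar v$ and, in the operator norm, $\|w_x\|\le\bar c_1$. We call it *steady* if it does not depend on $t$, and *smooth* if it is of class $C^\infty$.

### 2.1 Continuous: optimal trajectories

Along a Lipschitz path $\xi$, time advances according to

$$
t'=f(t,\xi,\xi'),\qquad f(t,x,q)=\frac{-q^Tw+\sqrt{(q^Tw)^2+(\bar v^2-\|w\|^2)\|q\|^2}}{\bar v^2-\|w\|^2}. \tag{1}
$$

Here $f$ is the nonnegative solution of $\|q-fw\|=\bar vf$. The arrival time at $x_D$ is denoted by $T(\xi)$.

A global minimizer $\xi_C$ of $T$ exists by Filippov's theorem. By the maximum principle, it solves Zermelo's equations [15]

$$
\dot x=w+\bar v\nu,\qquad \nu=p/\|p\|,\qquad \dot p=-w_x^Tp, \tag{2}
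$$

and is therefore a regular $C^3$ curve. Solutions of (1) do not cross, so starting earlier along a path means arriving strictly earlier. Hence initial pieces of $\xi_C$ are optimal, and $\xi_C$ has no double points.

We parametrize $\xi_C$ by arc length $s\in[0,L]$ and write $e=\xi_C'$, $n=e^\perp$, $\xi_C''=\kappa n$ and $\bar\kappa=\max|\kappa|$. Derivatives of $f$ without arguments are evaluated along $\xi_C$. For $q=e+zn$, the radicand in (1) equals $\bar v^2(1+z^2)-(n^Tw-z\,e^Tw)^2$. Differentiating twice and using homogeneity gives $f_{qq}=a\,nn^T$ with the coefficient $a$ below. We define

$$
a=\frac{\bar v^2}{(\bar v^2-(n^Tw)^2)^{3/2}},\qquad \mu(s)=\exp\int_s^Lf_t\,ds',\qquad A=\mu a. \tag{3}
$$

The factor $\mu(s)$ converts a small delay at $s$ into a delay at the destination. It equals $1$ in steady winds.

Put $\pi=f_q$. The first variation of $T$ in direction $\delta$ is $\int\mu\,(f_x^T\delta+\pi^T\delta')\,ds$. Its vanishing means

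$$
(\mu\pi)'=\mu f_x,\qquad\text{or equivalently}\qquad \pi'=f_x+f_t\pi. \tag{4}
$$

### 2.2 Discrete: locally dense graphs

Let $\Omega$ be a compact convex set that contains $\xi_C$ in its interior. We consider finite digraphs $G=(V,E)$ with $x_O,x_D\in V\subset\Omega$, whose arcs are flown as straight segments.

**Definition** ([1, 3]). The graph $G$ is *$(h,l)$-dense* if each point of $\Omega$ has distance at most $h$ from $V$, and $(v,v')\in E$ whenever $\|v-v'\|\le l+2h$.

Let $\xi_G$ be a fastest path from $x_O$ to $x_D$ in $G$. The smallest error bound valid for the whole class is

$$
\mathcal E(h,l)=\sup\{T(\xi_G)-T(\xi_C)\mid G\text{ is }(h,l)\text{-dense}\}.
$$

Its natural length and error scales are

$$
\rho=\min\{l,\sqrt h\},\qquad \eta=h^2/\rho^2=\max\{h,\,h^2/l^2\},
$$

which satisfy $\rho^2\le h\le\eta$. In Section 3 the wind and the route are fixed, and asymptotic statements refer to $\eta\to0$, that is, to $h\to0$ and $h/l\to0$. Constants $C$ do not depend on $h$, $l$ or the auxiliary parameter $\varepsilon$. The symbols $\mathcal O$ and $o$ may depend on $\varepsilon$, but not on the graph.

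## 3 Worst-case error bounds

### 3.1 The error of a polygonal path

We call a position $s$ along the route a *station*, and a displacement in the direction $n(s)$ an *offset*. Up to the weight $A$, a leg that advances by $r$ and changes the offset by $y$ costs

$$
c_\kappa(r,y)=\frac{y^2}{2r}+\frac{\kappa^2r^3}{24}.
$$

**Lemma 1.** *Fix $K\ge1$. Let $0=s_0<\dots<s_N=L$ with $r_i=s_{i+1}-s_i\in[\rho/K,K\rho]$. Let $\xi$ be the polygon with vertices $\xi_C(s_i)+d_i$, where $\|d_i\|\le Kh$ and $d_0=d_N=0$. With $y_i=n(s_i)^Td_i$,*

$$
T(\xi)-T(\xi_C)=\sum_{i}A(s_i)\,c_{\kappa(s_i)}(r_i,y_{i+1}-y_i)+\mathcal O(\eta^{3/2}).
$$

The proof is a Taylor expansion and is deferred to the appendix. Our upper and lower bounds will be integrals of

$$
\Phi^+(\kappa;h,l)=\min_{0<r\le l}\frac{c_\kappa(r,h)}{r},\qquad
\Phi^-(\kappa;h,l)=\max\Big\{\min_{0<r\le l}\frac{c_\kappa(r,h)}{l},\ \frac29|\kappa|h\Big\}.
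$$

Elementary minimization gives

$$
\inf_{r>0}c_\kappa(r,y)=\tfrac13\sqrt{2|\kappa|}\,|y|^{3/2} \tag{5}
$$

and, with $k=|\kappa|l^2/h$, the representation $\Phi^\pm=(h^2/l^2)\,\phi^\pm(k)$, where

$$
\phi^+(k)=\begin{cases}\frac12+\frac{k^2}{24},&k\le\sqrt{12},\\[2pt] \frac{k}{\sqrt{12}},&k\ge\sqrt{12},\end{cases}
\qquad
\phi^-(k)=\begin{cases}\frac12+\frac{k^2}{24},&k\le2,\\[2pt] \frac13\sqrt{2k},&2\le k\le\frac92,\\[2pt] \frac29k,&k\ge\frac92.\end{cases}
$$

Thus

$$
\Phi^-\le\Phi^+\le\tfrac{3\sqrt3}{4}\,\Phi^-,\qquad \Phi^-=\Phi^+\ \text{ for }k\le2. \tag{6}
$$

Both $\phi^\pm$ are $1$-Lipschitz. For bounded $\kappa$ this implies $\Phi^\pm\le C\eta$. It also implies *stability*: changing $\kappa$ by at most $2\varepsilon$, and $h$ and $l$ by relative amounts of at most $2\varepsilon$, changes $\Phi^\pm$ by at most $C\varepsilon\eta$ for small $\varepsilon$.

### 3.2 Damped rounding

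If points of the route are rounded independently, consecutive offsets can differ by $2h$. Aiming at the previous offset reduces this to $h$, but lets the path drift away from the route. We aim at a slightly reduced copy of the previous offset. This prevents the drift at almost no cost.

**Theorem 2.** *For every minimizer $\xi_C$,*

$$
\mathcal E(h,l)\le\int_0^LA\,\Phi^+(\kappa;h,l)\,ds+o(\eta).
$$

*Proof.* Fix a small $\varepsilon>0$ and an $(h,l)$-dense graph. Use the step length

$$
r(s)=\min\Big\{(1-\varepsilon)l,\ 12^{1/4}\sqrt{h/(|\kappa(s)|+\varepsilon)}\Big\}.
$$

It attains the minimum in $\Phi^+(|\kappa|+\varepsilon;h,(1-\varepsilon)l)$. By stability,

$$
c_{\kappa(s)}(r(s),h)\le r(s)\big(\Phi^+(\kappa(s);h,l)+C\varepsilon\eta\big). \tag{7}
$$

The functions $r/\rho$ and $\rho/r$ are bounded and Lipschitz in $s$, uniformly in $h$ and $l$.

Start at $x_O$ with $s_0=y_0=0$. As long as $L-s_i>2r(s_i)$, put $r_i=r(s_i)$ and $s_{i+1}=s_i+r_i$, and choose the next vertex $\xi_C(s_{i+1})+d_{i+1}$ within distance $h$ of

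$$
\xi_C(s_{i+1})+(1-\varepsilon)\,y_i\,n(s_{i+1}).
$$

Inductively $|y_i|\le\|d_i\|\le h/\varepsilon$, so these target points lie in $\Omega$ for small $h$. Moreover,

$$
|y_{i+1}-(1-\varepsilon)y_i|\le h,\qquad |y_{i+1}-y_i|\le2h.
$$

Cover the remaining part of the route by two legs, passing through a vertex nearest to its midpoint and ending in $x_D$. All legs have length at most $(1-\varepsilon)l+2h/\varepsilon$, and so they are arcs of $G$ for small $\eta$. Lemma 1 applies, and the last two legs contribute $\mathcal O(\eta\rho)$.

For the other legs, we use that for every slope $m$ and every $\sigma>0$,

$$
c_\kappa(\sigma,\Delta y)\le c_\kappa(\sigma,\Delta y-m\sigma)+m\,\Delta y, \tag{8}
$$

and that the particular slope $m=-\varepsilon y/r$ satisfies

$$
m\,(y_+-y)=\frac{\varepsilon}{2r}\big(y^2-y_+^2+(y_+-y)^2\big). \tag{9}
$$

With $y=y_i$, $y_+=y_{i+1}$ and $\sigma=r=r_i$, these give

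$$
c_\kappa(r_i,y_{i+1}-y_i)\le(1+4\varepsilon)\,c_\kappa(r_i,h)+\frac{\varepsilon}{2r_i}(y_i^2-y_{i+1}^2).
$$

Multiply by $A(s_i)$ and sum. The sequence $A(s_i)/r_i$ has size and total variation $\mathcal O(1/\rho)$. Summation by parts therefore bounds the contribution of the last terms by $\mathcal O(h^2/\rho)=\mathcal O(\eta\rho)$. By (7), the remaining terms add up to at most $\int A\Phi^+ds+C\varepsilon\eta+o(\eta)$. Since $\varepsilon$ was arbitrary, the claim follows. ∎

### 3.3 Graphs with large error

A lower bound must control all paths in the graph. These include paths that leave the route gradually and profit from the wind elsewhere. We account for them by comparing with the earliest arrival time $u(x)$ at each point $x$, which is a Lipschitz function. The following two lemmas are proved in the appendix. The first is classical.

**Lemma 3.** *Let $w$ be smooth. In a neighborhood of $\xi_C((0,L))$, each point $x$ is reached by a unique fastest trajectory. Its arrival time $u(x)$, initial heading angle $\varphi(x)$ and final unit tangent $e(x)$ are smooth, with $\nabla\varphi\ne0$ and $\nabla\varphi^Te=0$. The excess function*

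$$
W(x,q)=f(u(x),x,q)-\nabla u(x)^Tq
$$

*is nonnegative, and among unit vectors it vanishes exactly at $q=e(x)$.*

**Lemma 4.** *Let $\xi_C$ be the unique minimizer, and let $T(\xi_k)\to T(\xi_C)$. Denote the time parametrizations of these paths by $x_k$ and $x_C$. Then $x_k\to x_C$ uniformly, and*

$$
T(\xi_k)-T(\xi_C)=\int_0^{T(\xi_k)}\mu_kW_k\,dt,\qquad W_k=f(u(x_k),x_k,\dot x_k)-\frac{d}{dt}u(x_k)\ge0,
$$

*with positive weights $\mu_k$ converging uniformly to $\mu$. Here $\mu$ is regarded as a function of time, and trajectories and weights are continued constantly after arrival.*

We first construct unfavorable vertex patterns in a model plane with coordinates $(X,Y)$. The symbol $\Delta$ denotes the increment from one point to another.

**Lemma 5.** *Let $|\kappa|\le\bar\kappa$, $\eta\le1$ and $\lambda=\Phi^-(\kappa;h,l)$. There are a set $S\subset\mathbb R^2$ and a function $U:S\to\mathbb R$ with the following properties.*

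*(a) Every point of the plane has vertical distance at most $h$ from $S$.*

*(b) Any two points of $S$ with $0<\Delta X\le l$ satisfy $\Delta U\le c_\kappa(\Delta X,\Delta Y)$.*

*(c) Any two points of $S$ satisfy $\Delta U\le C\sqrt\eta\,(|\Delta X|+|\Delta Y|)$.*

*(d) On $S$, we have $|U-\lambda X|\le C\eta\rho$.*

*Proof.* Put $c_*=\min_{0<r\le l}c_\kappa(r,h)$. Then $c_*\le c_\kappa(\rho,h)\le C\eta\rho=Ch\sqrt\eta$.

If $\lambda=c_*/l$, take the *brick wall* of Figure 1,

$$
S=\{(X,Y)\mid Y\in h\,(\lfloor X/l\rfloor+2\mathbb Z)\},\qquad U=c_*\lfloor X/l\rfloor.
$$

Properties (a) and (d) are immediate. If $0<\Delta X\le l$, the column index $\lfloor X/l\rfloor$ grows by zero or one. In the latter case $|\Delta Y|\ge h$, which proves (b). Since $h\le l$, points whose column indices differ by $i\ge1$ have $|\Delta X|+|\Delta Y|\ge ih/2$, which proves (c).

If $\lambda=\frac29|\kappa|h$, take the *tilted rows*

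$$
S=\{(X,Y)\mid Y\in mX+2h\mathbb Z\},\qquad m=\tfrac23\sqrt{|\kappa|h},\qquad U=\lambda X=\tfrac12m^2X.
$$

Only (b) needs an argument. For $\Delta X=r>0$ and $\Delta Y=mr-2hj$ with $j\in\mathbb Z$,

$$
c_\kappa(r,\Delta Y)-\Delta U=c_\kappa(r,2hj)-2mhj.
$$

This is nonnegative for $j\le0$. For $j\ge1$, it is at least $2mh(j^{3/2}-j)\ge0$ by (5). ∎

```
  ----------          ----------
            ----------          ----------
  ----------          ----------
            ----------          ----------
  |<-- l ->|
```

*Figure 1: The brick wall. Rows within a column are $2h$ apart. No arc can skip a column, so every change of column forces a lateral step of at least $h$.*

Neighboring extremals converge and diverge, so rows that follow them cannot keep their spacing along the whole route. We therefore use a separate pattern in each of finitely many small cells.

**Theorem 6.** *If $w$ is smooth and $\xi_C$ is the unique minimizer, then*

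$$
\mathcal E(h,l)\ge\int_0^LA\,\Phi^-(\kappa;h,l)\,ds-o(\eta).
$$

*Proof.* Fix a small $\varepsilon>0$. We will use that a $C^1$ function $\psi$ with $|\psi'|\ge k\ge0$ on an interval of length $r$ satisfies

$$
\int\psi^2=\frac1r\Big(\int\psi\Big)^2+\frac1{2r}\iint(\psi(\sigma)-\psi(\sigma'))^2\,d\sigma\,d\sigma'\ge\frac1r\Big(\int\psi\Big)^2+\frac{k^2r^3}{12}. \tag{10}
$$

*Step 1: cells.* In a thin tube around $\xi_C([\varepsilon/2,L-\varepsilon/2])$, let $X(x)$ be the station of the nearest point of the route. Divide $[\varepsilon,L-\varepsilon]$ into intervals $[s_j,s_{j+1}]$ of equal length $b$. With $\varphi_C$ the initial heading of $\xi_C$, define within the tube

$$
Y_j=\frac{\varphi-\varphi_C}{\|\nabla\varphi(\xi_C(s_j))\|},\qquad Q_j=\{s_j<X<s_{j+1},\ |Y_j|<b\}.
$$

At $\xi_C(s_j)$ we have $\nabla X=e$ and $\nabla Y_j=\pm n$. For small $b$, the pair $(X,Y_j)$ is therefore a chart of $Q_j$ onto a rectangle, and it changes lengths by a factor of at most $1+\varepsilon$ in either direction. We also require that $\kappa$, $A$ and $\ln\mu$ vary by at most $\varepsilon/2$ on each interval. The cells are disjoint, lie in $\Omega$, and contain neither $x_O$ nor $x_D$.

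Call a directed segment in $\overline{Q_j}$ *flat* if its angle with $\xi_C'(s_j)$ is at most $\theta_0$, and *steep* otherwise. Put $\kappa_j=\max\{|\kappa(s_j)|-\varepsilon,0\}$. We claim that $\theta_0$, and then $b$, can be chosen independently of $h$ and $l$ such that $\Delta X>0$ on flat segments and, for some $W_0>0$,

$$
\int W\,d\sigma\ge\begin{cases}(1-\varepsilon)\,a(s_j)\,c_{\kappa_j}(\Delta X,\Delta Y_j)&\text{on flat segments},\\ W_0\cdot\text{length}&\text{on steep segments}.\end{cases} \tag{11}
$$

Here $\sigma$ is arc length, and $W$ is evaluated at the direction of the segment.

To see this, let $\theta$ be the angle between a flat segment and the field $e(x)$. Since $W$ and $W_q$ vanish at $q=e(x)$, and $W_{qq}=f_{qq}$, we have $W=\frac12a(s_j)\theta^2$ up to a factor that tends to $1$ uniformly as $\theta_0,b\to0$. Up to factors of the same kind, $dX/d\sigma$ equals $1$, and $|dY_j/d\sigma|=\|\nabla Y_j\|\,|\sin\theta|$ equals $|\theta|$. The segment is thus a graph $Y_j(X)$, and for small $\theta_0$ and $b$,

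$$
W\,d\sigma\ge\tfrac12(1-\varepsilon)\,a(s_j)\,(dY_j/dX)^2\,dX.
$$

The second derivative $d^2Y_j/dX^2$ along a straight line depends continuously on the point and the direction. For the tangent to the route at $\xi_C(s_j)$ it equals $e^T\nabla^2Y_j\,e=\mp\kappa(s_j)$, as one finds by differentiating $Y_j(\xi_C(s))=0$ twice. Hence $|d^2Y_j/dX^2|\ge\kappa_j$ on flat segments if $\theta_0$ and $b$ are small. The first case of (11) now follows from (10) with $\psi=dY_j/dX$.

Finally, decrease $b$ until $e(x)$ turns by at most $\theta_0/2$ within a cell. The second case then follows from Lemma 3 by compactness.

*Step 2: the graph.* Put $h'=(1-\varepsilon)h$ and $l'=(1+2\varepsilon)l$. Apply Lemma 5 to $(\kappa_j,h',l')$ to obtain $S_j$, $U_j$ and $\lambda_j$, and transfer $S_j$ to $Q_j$ by the chart. Let $S^*$ consist of these patterns together with all points of $\Omega$ outside the open cells.

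Moving in the $Y_j$-direction, we reach $S_j$ or the boundary of the cell from any point of $Q_j$ within distance $(1+\varepsilon)h'=(1-\varepsilon^2)h$. Let $V\subset S^*$ be a finite $\varepsilon^2h$-net of $S^*$ that contains $x_O$ and $x_D$. Join exactly those pairs whose distance is at most $l+2h$. The resulting graph $G$ is $(h,l)$-dense. For small $\eta$, every piece of an arc inside a cell has $|\Delta X|\le(1+\varepsilon)(l+2h)\le l'$.

*Step 3: crossing a cell.* Take any sequence of parameters with $\eta\to0$. By Theorem 2, $T(\xi_G)\to T(\xi_C)$, so Lemma 4 applies. Eventually, for each $j$, the path $\xi_G$ has a subpath $P_j$ from $X=s_j$ to $X=s_{j+1}$ whose interior lies in $Q_j$, and on which the weight in Lemma 4 is at least $(1-\varepsilon)\mu(s_j)$. This subpath consists of full arcs between points of $S_j$ and at most two segments that touch the boundary.

Each full arc has $\int W\,d\sigma\ge(1-\varepsilon)a(s_j)\Delta U_j$. For flat arcs this follows from (11) and (b). For steep arcs it follows from (11) and (c), once $\eta$ is small.

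Each boundary segment has $\int W\,d\sigma\ge(1-\varepsilon)a(s_j)\lambda_j\Delta X-\mathcal O(\eta\rho)$. As $\lambda_j\le C\eta$, this is clear if the segment is steep or if $\Delta X\le\rho$. In the remaining case, $\lambda_j\le\Phi^+(\kappa_j;h',l')$ gives

$$
\lambda_j\Delta X\le c_{\kappa_j}(\Delta X,h')\le c_{\kappa_j}(\Delta X,\Delta Y_j)+\frac{h^2}{2\rho},
$$

and (11) applies.

The increments of $U_j$ telescope. By (d), we conclude that

$$
\int_{P_j}W\,d\sigma\ge(1-\varepsilon)\,a(s_j)\lambda_jb-\mathcal O(\eta\rho).
$$

*Step 4: summation.* The number of cells is fixed, and the integrand in Lemma 4 is nonnegative on the rest of the path. Using the stability of $\Phi^-$, we obtain

$$
T(\xi_G)-T(\xi_C)\ge(1-\varepsilon)^2\sum_jA(s_j)\lambda_jb-o(\eta)\ge\int_0^LA\,\Phi^-ds-C\varepsilon\eta-o(\eta).
$$

Since $\varepsilon$ was arbitrary, this proves the theorem. ∎

The graphs in this proof depend on the instance. For fixed $\varepsilon$, they can be chosen with $\mathcal O(h^{-2})$ vertices, the same order as a regular grid.

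### 3.4 Best possible constants

We can now combine the two bounds.

**Theorem 7.** *Let $w$ be smooth, and let $\xi_C$ be the unique minimizer, with $\bar\kappa>0$. As $h\to0$ and $h/l\to0$,*

$$
(1-o(1))\int_0^LA\,\Phi^-ds\le\mathcal E(h,l)\le(1+o(1))\int_0^LA\,\Phi^+ds.
$$

*The two integrals differ by a factor of at most $3\sqrt3/4<1.3$. If $\bar\kappa l^2\le2h$, they coincide, and*

$$
\mathcal E(h,l)=(1+o(1))\int_0^LA\Big(\frac{h^2}{2l^2}+\frac{\kappa^2l^2}{24}\Big)\,ds. \tag{12}
$$

*Proof.* Apply Theorems 2 and 6 together with (6). Since $\Phi^-\ge\max\{h^2/(2l^2),\frac29|\kappa|h\}$ and $\bar\kappa>0$, both integrals are at least a positive multiple of $\eta$. ∎

The theorem does not require $l\to0$. Taking $l=\operatorname{diam}\Omega$ shows that even for complete graphs on $h$-dense vertex sets, the worst case lies asymptotically between $\frac29$ and $\frac1{\sqrt{12}}$ times $h\int A|\kappa|\,ds$.

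The condition $\bar\kappa l^2\le2h$ in (12) is necessary. Beyond it, a rounding procedure that may insert an intermediate waypoint does strictly better.

**Theorem 8.** *If $0<2\gamma<\bar\kappa$, then*

$$
\limsup_{l\to0}\frac{\mathcal E(\gamma l^2,l)}{l^2}<\int_0^LA\Big(\frac{\gamma^2}{2}+\frac{\kappa^2}{24}\Big)\,ds.
$$

*Proof.* We modify the proof of Theorem 2, with $h=\gamma l^2$ and the constant step $r=(1-\varepsilon)l$. Put $\alpha(s)=\kappa(s)^2r^4/(24h^2)$. There are an interval $I$ of positive length and a number $\alpha_0>1/6$ such that $\alpha\ge\alpha_0$ on $I$ for all small $\varepsilon$.

The path is built from *moves* of one or two legs. For a move starting at station $s$ with offset $y$, let $m=-\varepsilon y/r$. Write later stations as $s+\tau r$ with $0<\tau\le1$, and offsets there as $y+m\tau r+zh$. By rounding a suitable point of the normal, we find at each station a vertex whose value $z$ lies in any prescribed closed interval of length $2$ within $[-2,2]$. By (8), the cost of a move that ends with offset $y_+$ is at most

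$$
\frac{h^2}{r}\,\Gamma+m(y_+-y),\qquad \Gamma=\sum_{\text{legs}}\Big(\frac{(\Delta z)^2}{2\Delta\tau}+\alpha\,(\Delta\tau)^3\Big).
$$

We have frozen $\kappa$ and $A$ during the move, which changes the total error by $\mathcal O(l^3)$.

For $s\notin I$, take one leg to $\tau=1$ with $|z|\le1$, so that $\Gamma\le\frac12+\alpha$.

For $s\in I$, fix $\tau_0\in(\frac12,1)$ with $6\alpha_0\tau_0^2>1$. Consider two legs through $(\tau_0,z_1)$ to $(1,z_2)$. If $z_1\in[\tau_0,1]$ and $z_2=1$, convexity in $z_1$ gives

$$
\Gamma\le\frac1{2\tau_0}+\alpha\big(1-3\tau_0(1-\tau_0)\big)\le\frac12+\alpha-2\beta_0,\qquad \beta_0=\frac{(1-\tau_0)(6\alpha_0\tau_0^2-1)}{4\tau_0}>0.
$$

Choose $\vartheta\in(0,1)$, depending only on $\tau_0$ and $\beta_0$, such that $\Gamma\le\frac12+\alpha-\beta_0$ still holds for $|z_2-1|\le\vartheta$.

Now pick a vertex at $\tau_0$ with $|z_1|\le1$. By symmetry we may assume $z_1\ge0$. Then pick a vertex at $\tau=1$ with $z_2\in[\vartheta-1,\vartheta+1]$. One of the following moves is available.

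- If $z_1<\tau_0$, take one leg to $(\tau_0,z_1)$. Then $\Gamma/\tau_0\le\frac12+\alpha\tau_0^2$.
- If $|z_2|\le1-\vartheta$, take one leg to $(1,z_2)$. Then $\Gamma\le\frac12(1-\vartheta)^2+\alpha$.
- Otherwise take the two legs above. Then $\Gamma\le\frac12+\alpha-\beta_0$.

In each case, $\Gamma$ per unit of $\tau$ is at most $\frac12+\alpha-\beta$, with $\beta>0$ independent of $\varepsilon$.

Every move satisfies $|y_+|\le(1-\varepsilon/2)|y|+2h$. Hence $|y|\le4h/\varepsilon$ and $|y_+-y|\le6h$ throughout. We end the path as in Theorem 2. Its legs are arcs of $G$ for small $l$, and Lemma 1 applies. By (9) and summation by parts, the terms $m(y_+-y)$ contribute at most $C\varepsilon\eta+o(\eta)$. The limit superior is therefore at most

$$
\int_0^LA\Big(\frac{\gamma^2}{2}+\frac{\kappa^2}{24}\Big)\,ds-\beta\gamma^2\int_IA\,ds+C\varepsilon,
$$

and we let $\varepsilon\to0$. ∎

We return to the bounds of [3]. The *local* bound [3, Theorem 5] concerns steady winds with $\bar c_0\le\bar v/\sqrt5$. With its smallest admissible curvature parameter and the corresponding choice $h=\bar\kappa l^2$, its leading term is

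$$
B=\frac{184}{3}\,\frac{L\,\bar\kappa^2l^2}{\underline v},\qquad \underline v=\min_s\sqrt{\bar v^2-\|w(\xi_C(s))\|^2}.
$$

**Corollary 9.** *Let $w$ be smooth and steady with $\bar c_0\le\bar v/\sqrt5$, and let the minimizer be unique with $\bar\kappa>0$. Then*

$$
90<\lim_{l\to0}\frac{B}{\mathcal E(\bar\kappa l^2,l)}<138.
$$

*Proof.* By (12), the limit is $184/3$ divided by the mean value of $a\underline v\,\big(\frac12+\frac{\kappa^2}{24\bar\kappa^2}\big)$ along the route. From $1/\bar v\le a\le\bar v^2/\underline v^3$ and $\underline v\ge2\bar v/\sqrt5$, we get $2/\sqrt5\le a\underline v\le5/4$. The mean value thus lies between $1/\sqrt5$ and $65/96$. ∎

We can also eliminate the route and obtain the best *a priori* bound for the relative error. For a wind vector $z\in\mathbb R^2$ with $\|z\|\le\bar c_0$, let $v_1=\sqrt{\bar v^2-z_2^2}$ and $g=z_1+v_1$. These are the along-track airspeed and the ground speed on a course along the first coordinate axis.

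**Theorem 10.** *Let $\gamma,\bar c_1>0$ and $0<\bar c_0<\bar v$, and put*

$$
C_*=\max_{\|z\|\le\bar c_0}\ \frac{\bar v^2g}{v_1^3}\Big(\frac{\gamma^2}{2}+\frac{\bar c_1^2(g+v_1)^2}{24\,g^4}\Big).
$$

*For every steady wind with the bounds $\bar c_0,\bar c_1$, and every origin and destination,*

$$
\mathcal E(\gamma l^2,l)\le(C_*+o(1))\,T(\xi_C)\,l^2\qquad(l\to0).
$$

*If $2\gamma\ge\kappa_*:=\bar c_1(2\bar v-\bar c_0)/(\bar v-\bar c_0)^2$, no smaller constant has this property.*

*Proof.* Evaluate $g$ and $v_1$ at $z=(e^Tw,n^Tw)$, so that $\dot x=ge$ and $v_1=\bar v\,\nu^Te$. From (2) we have $\dot\nu=-(\nu^Tw_x\nu^\perp)\nu^\perp$, and therefore

$$
g^2\kappa=n^T\ddot x=g\,n^Tw_xe-v_1\,\nu^Tw_x\nu^\perp.
$$

It follows that $|\kappa|\le\bar c_1(g+v_1)/g^2\le\kappa_*$. The first inequality is an equality when $w_x=\bar c_1J$, where $Jq=q^\perp$. The upper bound follows from Theorem 2 with $\Phi^+\le c_\kappa(l,h)/l$, $A=\bar v^2/v_1^3$ and $ds=g\,dt$.

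For sharpness, fix $z$ with $\|z\|<\bar c_0$ and take

$$
w(x)=z+\frac{\bar c_1Jx}{\sqrt{1+\|x\|^2/R^2}},\qquad R=\frac{\bar c_0-\|z\|}{\bar c_1}.
$$

This wind is smooth, respects both bounds, and has $w(0)=z$ and $w_x(0)=\bar c_1J$. Consider the extremal that leaves $x_O=0$ along the first axis. Its sufficiently short initial pieces are unique minimizers [16, Chapter 6], and (12) applies to them because $0<\bar\kappa\le\kappa_*\le2\gamma$. As their length tends to zero, $\lim_{l\to0}\mathcal E/(T(\xi_C)l^2)$ tends to the value at $z$ of the expression that defines $C_*$. Taking the supremum over $z$ completes the proof. ∎

## 4 An example with time-dependent wind

Theorem 2 extends the order $\mathcal O(l^2)$ of [3] to time-dependent winds. The constant, however, now contains the amplification factor $\mu$.

Implicit differentiation of $\|q-fw\|=\bar vf$ gives

$$
\pi=\frac{\nu}{\bar v+\nu^Tw},\qquad f_x=-f\,w_x^T\pi,\qquad f_t=-f\,w_t^T\pi.
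$$

By (4), the vector $p=\mu\pi$ solves $\dot p=-w_x^Tp$. Since $\mu=1$ at the destination, we obtain at time $t$

$$
\mu\le\frac{\bar v+\bar c_0}{\bar v-\bar c_0}\,\exp\big(\bar c_1(T(\xi_C)-t)\big). \tag{13}
$$

The following example attains this exponential rate, and no choice of graph avoids it. The optimal flight keeps pace with a moving front that has tailwind ahead of it and headwind behind it. A polygonal flight loses a little time at the start, falls behind the front, and keeps losing more.

**Theorem 11.** *Let $\bar v=1$, $0<\omega\le\frac12$ and $D\ge1$, and consider*

$$
w(t,x)=\omega\begin{bmatrix}\tanh(x_1-t)\\ \sin t\end{bmatrix},\qquad x_O=0,\qquad x_D=\begin{bmatrix}D\\ \omega(1-\cos D)\end{bmatrix}.
$$

*Then $T(\xi_C)=D$, and every polygonal path $\xi$ from $x_O$ to $x_D$ with at most $N$ legs satisfies*

$$
\sinh\big(T(\xi)-D\big)\ge\frac{\omega^2\exp(\omega(D-1))}{960\,N^2}.
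$$

*Proof.* For a flight with heading vector $\nu$, the lag $z=t-x_1$ satisfies $z(0)=0$ and

$$
\dot z=1-\nu_1+\omega\tanh z.
$$

Hence $z$ is nonnegative and nondecreasing, and the arrival time is $T=D+z(T)\ge D$. The constant heading $\nu=(1,0)^T$ gives $z\equiv0$ and reaches $x_D$ at time $D$.

Since $\nu_2^2\le2(1-\nu_1)\le2\dot z$ and $\dot z\le3$, every flight satisfies

$$
\big\|\dot x-(1,\omega\sin t)^T\big\|^2=\dot z^2+\nu_2^2\le5\dot z.
$$

Suppose that a straight leg with unit normal $(m_1,m_2)^T$ is flown during a subinterval of $[0,1]$ of length $r$. The normal is orthogonal to $\dot x$, so $\psi(t)=m_1+m_2\,\omega\sin t$ satisfies $\psi^2\le5\dot z$ there.

If $|m_2|\ge\frac12$, then $|\psi'|\ge\omega/4$, and (10) gives $\int\psi^2\ge\omega^2r^3/192$. If $|m_2|<\frac12$, then $|\psi|\ge\frac12$, and the same bound holds. At most $N$ such subintervals partition $[0,1]$, so the cubes of their lengths add up to at least $N^{-2}$. Consequently,

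$$
z(1)\ge\frac{\omega^2}{960\,N^2}.
$$

Finally, $\frac{d}{dt}\sinh z\ge\omega\sinh z$. Integrating from $1$ to $T\ge D$ proves the claim. ∎

In this example we may take $\bar c_1=\omega$, and $\mu=\exp(\omega(D-t))$, in agreement with (13). The wind is arbitrarily weak, has bounded derivatives of all orders, and does not depend on $D$. A fastest path in a graph visits no vertex twice, so every graph with $N$ vertices has

$$
T(\xi_G)-T(\xi_C)\ge\omega D-2\ln N-C_\omega,
$$

where $C_\omega$ depends only on $\omega$. A relative error below $\omega/2$ therefore requires at least a constant multiple of $\exp(\omega D/4)$ vertices, even if the graph is designed for this one flight. In particular, the linear dependence on the flight time in Theorem 10 has no polynomial counterpart for time-dependent winds.

## 5 Conclusion

For smooth winds and a unique curved optimal route, formula (12) gives the leading term of the worst-case error of $(h,l)$-dense graphs in the range $\bar\kappa l^2\le2h$. In the steady setting of [3], about two orders of magnitude of the local bound can be removed. A further reduction of the leading term has to use more about the graph than its density, such as a lattice structure or a computed path. In time-dependent winds, the order of convergence survives, but the constant can be exponential in the flight distance.

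For $\bar\kappa l^2>2h$, we have not determined the exact constant. Theorem 7 confines it to a factor below $1.3$, and Theorem 8 shows that (12) overestimates it. It remains open whether the brick wall and the tilted rows are extremal there, that is, whether $\Phi^-$ is always the correct integrand.

## A Supplementary proofs

*Proof of Lemma 1.* Parametrize $\xi$ affinely over each interval $[s_i,s_{i+1}]$, whose midpoint we call $\bar s_i$, and put $\delta=\xi-\xi_C$. As $\xi_C\in C^3$, on this interval

$$
\delta'=\frac{d_{i+1}-d_i}{r_i}-\kappa(s_i)(s-\bar s_i)\,n(s_i)+\mathcal O(\rho^2).
$$

With $\rho^2\le h\le\eta$ and $h/\rho=\sqrt\eta$, we obtain $\delta=\mathcal O(\eta)$, $\delta'=\mathcal O(\sqrt\eta)$ and

$$
n^T\delta'=\frac{y_{i+1}-y_i}{r_i}-\kappa(s_i)(s-\bar s_i)+\mathcal O(\eta). \tag{14}
$$

Let $\tau(s)$ be the difference between the solutions of (1) for $\xi$ and for $\xi_C$. Gronwall's inequality gives $\tau=\mathcal O(\sqrt\eta)$. For $q\ne0$, the function $f$ is $C^2$ in all variables and smooth in $q$. Taylor expansion and (4) show that $z=\tau-\pi^T\delta$ satisfies

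$$
z'=f_tz+\tfrac12a\,(n^T\delta')^2+R,\qquad z(0)=0,
$$

where

$$
|R|\le C(|\tau|+\|\delta\|)(|\tau|+\|\delta\|+\|\delta'\|)+C\|\delta'\|^3.
$$

At first this gives $R=\mathcal O(\eta)$, hence $z=\mathcal O(\eta)$ and $\tau=\mathcal O(\eta)$. Inserting the improved bound on $\tau$ gives $R=\mathcal O(\eta^{3/2})$. Since $\delta(L)=0$,

$$
T(\xi)-T(\xi_C)=z(L)=\frac12\int_0^LA\,(n^T\delta')^2\,ds+\mathcal O(\eta^{3/2}).
$$

Now insert (14) and replace the Lipschitz function $A$ by $A(s_i)$ on each interval. This costs $\mathcal O(\eta^{3/2})$. The mixed term integrates to zero, and the two squares give $c_{\kappa(s_i)}(r_i,y_{i+1}-y_i)$. ∎

*Proof of Lemma 3.* Flights are the future-directed null curves of the Lorentzian metric $-\bar v^2dt^2+\|dx-w\,dt\|^2$. The set of events reachable by timelike curves is open, so the end of a fastest flight does not belong to it. We use two standard facts [17, Propositions 4.5.10 and 4.5.12]. The endpoints of a causal curve can be joined by a timelike curve if the curve is not an unbroken null geodesic. The same holds for a null geodesic that has an interior point conjugate to its initial point.

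By the first fact, fastest flights are null geodesics from $(0,x_O)$. We parametrize these by time and initial heading as $x(t,\varphi)$. Let $x_0=x(t_0,\varphi_C)$ be an interior point of $\xi_C$. A different fastest flight to $x_0$, continued along $\xi_C$, would be a fastest flight with a corner. Hence there is none.

By the second fact, $(t,\varphi)\mapsto(t,x(t,\varphi))$ is an immersion at $(t_0,\varphi_C)$. Its tangent plane is null and cannot contain the timelike vector $\partial_t$. Thus $(t,\varphi)\mapsto x(t,\varphi)$ is a local diffeomorphism. By compactness and uniqueness, the parameters of fastest flights to points $x\to x_0$ converge to $(t_0,\varphi_C)$. Near $x_0$, the pair $(u,\varphi)$ is therefore the smooth local inverse. This proves the claims about $u$, $\varphi$ and $e$.

Extending a fastest flight to $x$ in the direction $q$ shows that $\nabla u^Tq\le f(u,x,q)$, and equality holds for $q=e(x)$. The set $\{q\mid f(u,x,q)\le1\}$ is a disc, so equality holds in no other direction. ∎

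*Proof of Lemma 4.* We have $W_k\ge0$ almost everywhere, because a fastest flight to $x_k(t)$ can be extended along $\xi_k$. Since $f(t,x_k,\dot x_k)=1$, the delay $z_k(t)=t-u(x_k(t))$ satisfies

$$
\dot z_k=\beta_kz_k+W_k,\qquad \beta_k=\int_0^1f_t(t-\vartheta z_k,x_k,\dot x_k)\,d\vartheta.
$$

Its initial value is $0$, and its final value is $T(\xi_k)-T(\xi_C)$. This gives the asserted formula with $\mu_k(t)=\exp\int_t^{T(\xi_k)}\beta_k$.

The $x_k$ are uniformly Lipschitz. Any uniform limit $x$ of a subsequence satisfies $\|\dot x-w\|\le\bar v$ and reaches $x_D$ at time $T(\xi_C)$. If the inequality were strict on a set of positive measure, the same curve flown at full airspeed would arrive earlier, which is impossible. Hence $x=x_C$ by uniqueness, and the whole sequence converges uniformly.

The airspeed vectors converge weakly in $L^2(0,T(\xi_C))$, and they and their limit all have length $\bar v$. They therefore converge strongly, and so do the $\dot x_k$. As $z_k\to0$ uniformly, $\beta_k$ converges in $L^1$ to $f_t(t,x_C,\dot x_C)$. Since the $\beta_k$ are uniformly bounded and $f_t$ is positively homogeneous in $q$, it follows that $\mu_k\to\mu$ uniformly. ∎
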